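\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\spr}{\operatorname{spr}}

\begin{document}
\begin{frontmatter}
\title{Sojourn and Clearing Times in a Branching-type Overloaded Polling Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how long customers stay in an overloaded cyclic polling network with Markovian rerouting. Every queue has Poisson input, a deterministic gating index and first-come first-served order. Switching takes no time, and the service times satisfy an $x\log x$ condition. The answer is governed by an explicit exponent $\alpha$: almost surely, the last of the customers present at time $s$ leaves at time $s^{1+1/\alpha+o(1)}$. We obtain exact asymptotics when the routing is irreducible, aperiodic in the number of server cycles, and not a single fixed tour. The sojourn time of each fixed customer then has a log-periodic power tail of index $\alpha$ if and only if the service times have finite moments of order $\alpha$. Moreover, the normalized clearing time from the start of a cycle has continuous subsequential limit laws whose Hausdorff dimension we compute. These laws are singular, except for one explicit family of gated networks.
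\end{abstract}
\end{frontmatter}

\section{Introduction}
In a polling system, one server divides its time among several queues, which it visits in turn. If a served customer may be sent on to another queue, the system is called a polling network. Such networks describe, for example, rework in manufacturing and the relaying of messages in communication systems (see \cite{SLF,BMW13}).

In this paper, we consider the overloaded network with multi-gated service studied by Liu, Wang, Chu and Li \cite{LWCL}. Its population grows linearly, yet every customer eventually leaves. We ask when. More precisely, how long does a given customer stay, and when have all the customers present at time $s$ left?

Such questions have mostly been studied for stable systems. Tak\'acs \cite{Tak} treated the sojourn time in a single queue with feedback. Foss and Miyazawa \cite{FM} found its tail for heavy-tailed service times, using the branching process with immigration that a tagged customer sees. Boon et al.\ \cite{BMW13} computed waiting times in stable polling networks. In heavy traffic, the same authors \cite{BMW17} conjectured the law of the time needed to traverse a fixed path, from an affine recursion for the position of a fluid particle.

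In overload, Jean-Marie and Robert \cite{JR} found the linear growth rate of a processor-sharing queue, in which the service given to a job therefore grows only logarithmically with time. Remerova et al.\ \cite{RFZ} showed that an overloaded polling system has a random fluid limit whose cycles lengthen by a constant factor $\theta>1$. Liu et al.\ \cite{LWCL} added rerouting and optimized the gating indexes numerically. These two papers concern queue lengths. We know of no earlier result on sojourn or clearing times in the overloaded network.

In the present paper, we compare the growth of the cycles with the chance, roughly $\zeta^{-n}$, that rerouting keeps a customer for $n$ cycles. Exponential growth stopped at an exponential time is a familiar source of power laws \cite{RH}, and it suggests the exponent $\alpha=\log\zeta/\log\theta$. We prove that the clearing time is $s^{1+1/\alpha+o(1)}$. Under a further condition on the routing (Assumption~\ref{A3}), we obtain the exact tail of the sojourn time, with a necessary and sufficient moment condition, and a Poisson law for the number of old customers.

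Under the same condition there is a second effect, which the heuristic does not suggest. Each rerouting maps the relative position of a customer affinely into a subinterval of the next queue. Old customers therefore gather on a fractal set of positions, and the limit laws of the clearing time are singular outside an explicit exceptional family. The queue-length fluid limit, which is piecewise linear, shows no trace of this.

Our affine maps are an overloaded version of the recursion in \cite{BMW17}. The change of measure is a Doob transform, used in the manner of the spine method \cite{LPP}. The fractal measure is of graph-directed type \cite{MW}, and its dimension is found by the classical entropy argument \cite{Bil}.

Section~\ref{model} describes the model. Section~\ref{branching} recalls the branching process and the fluid limit, and Section~\ref{routes} introduces the objects attached to routes. Section~\ref{main} states the main results. The lemmas are proved in Section~\ref{prooflem} and the theorems in Section~\ref{proofthm}. Section~\ref{numerical} treats the example of \cite{LWCL} and the choice of gating indexes, and Section~\ref{conclusion} concludes.

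\section{Model description}\label{model}
One server visits the queues $Q_1,\dots,Q_N$, $N\ge2$, in cyclic order. External customers reach $Q_i$ in a Poisson stream of rate $\lambda_i>0$. Service times at $Q_i$ are copies of $B_i>0$, with mean $1/\mu_i<\infty$. After a service at $Q_i$, the customer joins the end of $Q_j$ with probability $p_{ij}$ and leaves with probability $p_{i0}$. The matrix $\mathbf P=(p_{ij})_{i,j=1}^N$ has spectral radius $\spr\mathbf P<1$. Arrivals, service times and routing decisions are independent, and all movements are instantaneous. Each queue is served in order of arrival, as in \cite{RFZ}.

A visit to $Q_i$ consists of $\kappa_i$ \emph{rounds}, where the gating index $\kappa_i\in\{1,2,\dots,\infty\}$ is deterministic. A round serves exactly the customers who are in $Q_i$ when it begins, including one rerouted at that instant. Empty rounds take no time. Thus $\kappa_i=1$ is gated service and $\kappa_i=\infty$ is exhaustive service.

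Cycle $n=0,1,\dots$ starts at time $t^{(n)}$, and its visit to $Q_i$ starts at $t_i^{(n)}$. The system is initially empty. The first cycle, and any cycle following one that leaves the system empty, starts at the next arrival. We write $\mathbf X(t)$ for the row vector of queue lengths and $\F_t$ for the history up to time $t$.

The mean number of customers who join $Q_j$ during or at the end of one service at $Q_i$ is
\[
a_{ij}=p_{ij}+\lambda_j/\mu_i ,\qquad \mathbf A=(a_{ij}).
\]
Let the column vector $\bar{\mathbf c}$ solve $\bar c_i=1/\mu_i+\sum_jp_{ij}\bar c_j$. The load is $\rho=\sum_i\lambda_i\bar c_i$, and
\begin{equation}\label{work}
(\mathbf A\bar{\mathbf c}-\bar{\mathbf c})_i=(\rho-1)/\mu_i .
\end{equation}
The following two assumptions are in force throughout. They are implied by those of \cite{LWCL}.

\begin{assumption}\label{A1}
$\rho>1$, and $a_{ii}<1$ for all $i$.
\end{assumption}
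\begin{assumption}\label{A2}
$\E B_i\log^+B_i<\infty$ for all $i$.
\end{assumption}

Round $l$ of the visit to $Q_i$ in cycle $n$ is called \emph{stage} $\sigma=(n,i,l)$. A customer who joins $Q_j$ during or at the end of a service in stage $\sigma$ is served in stage
\[
\sigma\oplus j=\begin{cases}(n,i,l+1),& j=i\text{ and }l<\kappa_i,\\ (n+1_{\{j\le i\}},\,j,\,1),&\text{otherwise.}\end{cases}
\]
The stage of a customer is that of its current or next service. Given the history at a stopping time, the future stage sequences of the customers present are independent Markov chains.

We study the following quantities.
\begin{enumerate}
\item $S_m$ is the sojourn time of the $m$th external customer.
\item $Y(s,T)$ is the number of customers present at both $s$ and $T\ge s$.
\item $D(s)=\min\{T\ge s:Y(s,T)=0\}$ is the \emph{clearing time}.
\item $\omega(T)$ is the arrival time of the oldest customer present at $T$, with $\omega(T)=T$ if there is none.
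\end{enumerate}
For $s<T$, the events $\{Y(s,T)=0\}$, $\{D(s)\le T\}$ and $\{\omega(T)>s\}$ coincide. The letter $C$ denotes a constant that may change from line to line.

\section{Multi-type branching process and fluid limit}\label{branching}
Put $d_{i,l}=(1-a_{ii}^l)/(1-a_{ii})$. Let $\mathbf M_i$ be the identity matrix with row $i$ replaced by the entries $a_{ii}^{\kappa_i}$ on the diagonal and $d_{i,\kappa_i}a_{ij}$ off it. All entries of $\mathbf M=\mathbf M_1\cdots\mathbf M_N$ are positive, except that the last column vanishes if $\kappa_N=\infty$. Let $\theta$ be the Perron root of $\mathbf M$, with right eigenvector $\mathbf u>0$ and left eigenvector $\mathbf v\ge0$ normalized by $\mathbf v\bar{\mathbf c}=\rho-1$. Note that $v_1>0$.

The \emph{family} of a waiting customer consists of that customer and, recursively, the external customers who arrive during the future services of its members. Families of distinct waiting customers are independent. For a customer in stage $\sigma=(n_0,i,l)$, let $\mathbf Z_n$ count, by queue, the members present at $t^{(n)}$, $n>n_0$. This is a Galton--Watson process with mean matrix $\mathbf M$, and its offspring laws have finite $x\log x$ moments (see \cite{Res} and \cite[Lemmas 4.2 and 4.4]{LWCL}). The Kesten--Stigum theorem \cite{KS}, applied without type $N$ if $\kappa_N=\infty$, gives the first part of the next proposition. The second part follows because each busy period is the life of one family, and one of these families survives.

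\begin{pro}[\cite{KS,RFZ,LWCL}]\label{ks}
Almost surely $\mathbf Z_n/\theta^n\to V_\sigma\mathbf v$, where $0<\E V_\sigma<\infty$ and $V_\sigma>0$ a.s.\ on survival. Moreover,
\begin{equation}\label{limit}
\mathbf X(t^{(n)})/\theta^n\to W\mathbf v\quad\text{a.s., for a random } W\in(0,\infty).
\end{equation}
\end{pro}

The law of $\theta^{n_0}V_\sigma$ depends only on $i$ and $\kappa_i-l$, so only finitely many laws occur.

\begin{lem}\label{moment}
If $p>1$ and $\E B_i^p<\infty$ for all $i$, then $\E V_\sigma^p<\infty$.
\end{lem}

One cycle of the fluid limit of \cite{LWCL} is the following continuous path. Set $b_1=1$ and $\bar{\mathbf X}(1)=\mathbf v$, and for $i=1,\dots,N$ set
\[
x_i=\bar X_i(b_i),\qquad b_{i+1}=b_i+x_id_{i,\kappa_i}/\mu_i,
\]
with $\bar X_j'=\mu_i(a_{ij}-1_{\{i=j\}})$ on $(b_i,b_{i+1})$. All $x_i$ are positive, and $\bar{\mathbf X}(b_{i+1})=\bar{\mathbf X}(b_i)\mathbf M_i$. By \eqref{work}, $\bar{\mathbf X}(t)\bar{\mathbf c}=(\rho-1)t$. Since $\bar{\mathbf X}(b_{N+1})=\theta\mathbf v$, it follows that $\theta=b_{N+1}>1$.

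\section{Routes and positions of customers}\label{routes}
A \emph{step} $e=(i,l,j)$ consists of services in rounds $1,\dots,l$ of one visit to $Q_i$, followed by a move to $Q_j$. Here $l\le\kappa_i$ is finite, and $j=i$ is allowed only if $l=\kappa_i$. The step leads from stage $(n,i,1)$ to stage $(n+n_e,j,1)$, where $n_e=1_{\{j\le i\}}$. We call it a \emph{lap} if $n_e=1$. Put
\[
p_e=p_{ii}^{l-1}p_{ij},\qquad a_e=a_{ii}^{l-1}a_{ij},\qquad
\mathbf K_P(z)_{ij}=\sum_{e:\,i\to j}p_ez^{n_e},
\]
and define $\mathbf K_A(z)$ in the same way from the $a_e$. A \emph{closed route} is a closed walk of steps with $p_e>0$. It contains at least one lap.

Since customers leave a.s., $\spr\mathbf K_P(1)<1$. If a closed route exists, then $\spr\mathbf K_P(z)$ increases strictly and continuously to infinity. We define $\zeta>1$ and $\alpha$ by
\begin{equation}\label{alpha}
\spr\mathbf K_P(\zeta)=1,\qquad \alpha=\frac{\log\zeta}{\log\theta}.
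\end{equation}
If there is no closed route, we put $\zeta=\alpha=\infty$.

For $u\in[0,1]$ and $e=(i,l,j)$, define
\begin{align*}
\psi_{i,l}(u)&=b_i+x_i\,(d_{i,l-1}+a_{ii}^{l-1}u)/\mu_i,\\
\phi_e(u)&=\begin{cases}\bar X_j(\psi_{i,l}(u))/(\theta^{n_e}x_j),&j\ne i,\\ a_{ii}^{\kappa_i}u/\theta,&j=i.\end{cases}
\end{align*}
A fluid particle at relative position $u$ in the first round at $Q_i$ receives its $l$th service at time $\psi_{i,l}(u)$. After step $e$ its relative position is $\phi_e(u)$. The map $\phi_e$ is affine, with slope $q_e=x_ia_e/(\theta^{n_e}x_j)$.

\begin{lem}\label{tiling}
For each $j$, the intervals $\phi_e[0,1]$ of the steps ending at $j$ lie in $[0,1]$, have disjoint interiors and have total length $1$. In particular, $\spr\mathbf K_A(1/\theta)=1$. The product of the slopes along $k$ consecutive steps tends to $0$ as $k\to\infty$, uniformly in the steps.
\end{lem}

The exact asymptotics need one more assumption.

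\begin{assumption}\label{A3}
$\mathbf P$ is irreducible, some row of $\mathbf P$ has at least two positive entries, and the numbers of laps of the closed routes have greatest common divisor $1$.
\end{assumption}

The last condition holds if $p_{ij}p_{ji}>0$ for some $i\ne j$. All three hold if $\mathbf P$ is positive.

Under Assumption~\ref{A3}, let $\mathbf y$ and $\mathbf h$ be positive left and right Perron eigenvectors of $\mathbf K_P(\zeta)$. For $e=(i,l,j)$, put
\[
\pi_e=y_ip_e\zeta^{n_e}/y_j,\qquad w_e=y_ip_e\zeta^{n_e}h_j,
\]
with the normalization $\sum_en_ew_e=1$. The $\pi_e$ of the steps ending at $j$ sum to $1$. They generate a random backward walk $e_1,e_2,\dots$, in which $e_1$ ends at $j$ and $e_{k+1}$ ends where $e_k$ starts. Let $\nu_j$ be the law of $\lim_k\phi_{e_1}\circ\dots\circ\phi_{e_k}(0)$. Define a finite nonzero measure on $[1,\theta]$ and a function on $(0,\infty)$ by
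\[
\nu=\sum_i\sum_{l\le\kappa_i}y_ip_{ii}^{l-1}p_{i0}\;\nu_i\circ\psi_{i,l}^{-1},\qquad
H(x)=\sum_{n\in\Z}\zeta^{-n}\nu\big((x\theta^{-n},\infty)\big).
\]
We say that a measure \emph{has dimension $\delta$} if it is carried by a Borel set of Hausdorff dimension $\delta$ and vanishes on all Borel sets of smaller dimension.

\begin{lem}\label{dimension}
Under Assumption~\ref{A3}, the measure $\nu$ has dimension
\begin{equation}\label{delta}
\delta=\frac{\sum_ew_e\log\pi_e}{\sum_ew_e\log q_e}
=\frac{\sum_ew_e\log p_e+\log\zeta}{\sum_ew_e\log a_e-\log\theta}\in(0,1],
\end{equation}
where the sums run over the steps with $p_e>0$. In particular, $\nu$ has no atoms. We have $\delta=1$ if and only if, for some positive $z_0,\dots,z_N$,
\begin{equation}\label{exception}
\kappa_i=1\quad\text{and}\quad a_{ij}=z_0^{1_{\{j\le i\}}}\,p_{ij}\,z_j/z_i\qquad\text{for all }i,j.
\end{equation}
In that case $\nu$ is absolutely continuous.
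\end{lem}

Next we give each stage a weight. Put $g(n,i,1)=\zeta^nh_i$ for $n\in\Z$. For $l>1$, let $g(n,i,l)$ be the mean weight of the next first-round stage reached by a customer in stage $(n,i,l)$, counting $0$ if it leaves first. Since $\mathbf K_P(\zeta)\mathbf h=\mathbf h$, this description also holds for $l=1$. Hence
\begin{equation}\label{harmonic}
g(\sigma)=\sum_jp_{ij}\,g(\sigma\oplus j),\qquad\sigma=(n,i,l),
\end{equation}
and $\zeta^{-n}g(n,i,l)$ is positive and depends only on $i$ and $\kappa_i-l$. Let $\sigma(t)=(n,i,l)$ for $t\in\theta^n\psi_{i,l}[0,1)$, and put
\[
G(x)=\int_0^x\sum_j\lambda_j\,g(\sigma(t)\oplus j)\,dt .
\]
Both $G$ and $H$ are positive and continuous, and
\begin{equation}\label{scaling}
G(\theta x)=\theta^{1+\alpha}G(x),\qquad H(\theta x)=\theta^{-\alpha}H(x).
\end{equation}

Finally, follow a customer from stage $\sigma$, with law $\P_\sigma$, and let $L$ be the cycle in which it leaves. After the visit containing $\sigma$, its route consists of steps $e_1,\dots,e_k$ and a last visit with $l$ services at some $Q_i$. Its \emph{nominal phase} is
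\[
U=\psi_{i,l}\circ\phi_{e_k}\circ\dots\circ\phi_{e_1}(0)\in[1,\theta],
\]
with $U=1$ if it leaves during the first visit. The pair $(L,U)$ depends only on the route. The next lemma gives its law, and the one after shows that $W\theta^LU$ approximates the true departure time.

\begin{lem}\label{route}
Under Assumption~\ref{A3}, the measures $\zeta^n\P_\sigma(L=n,\,U\in\cdot)$ converge weakly to $g(\sigma)\nu$. Moreover, uniformly in $\sigma=(n_0,i,l)$,
\[
\P_\sigma(\theta^LU>T)\sim g(\sigma)H(T)\qquad\text{as }T/\theta^{n_0}\to\infty .
\]
\end{lem}

\begin{lem}\label{path}
\emph{(i)} Almost surely $t_i^{(n)}/\theta^n\to Wb_i$ and $\mathbf X(t_i^{(n)})/\theta^n\to W\bar{\mathbf X}(b_i)$.

\emph{(ii)} For each $\varepsilon>0$ there is a constant $k$ such that, a.s.\ for all large $n$, the following holds for all customers at once. If a service in stage $(n,i,l)$ ends at time $t$, and the customer came to this visit by the steps $e_1,\dots,e_k$, then
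\[
\Big|\frac{t}{W\theta^n}-\psi_{i,l}\circ\phi_{e_k}\circ\dots\circ\phi_{e_1}(u)\Big|<\varepsilon\qquad\text{for all }u\in[0,1].
\]

\emph{(iii)} Under Assumption~\ref{A3}, let $\Gamma(t)$ be the sum of the weights of the stages of the customers present at $t$. Then $\Gamma(t)\sim WG(t/W)$ a.s.
\end{lem}

\section{Sojourn and clearing times}\label{main}
The first theorem does not need Assumption~\ref{A3}.

\begin{thm}\label{growth}
If $\alpha<\infty$, then almost surely
\[
\lim_{s\to\infty}\frac{\log D(s)}{\log s}=1+\frac1\alpha,\qquad
\lim_{T\to\infty}\frac{\log\omega(T)}{\log T}=\frac{\alpha}{1+\alpha}.
\]
If $\alpha=\infty$, then $\limsup_{s\to\infty}D(s)/s<\infty$ almost surely.
\end{thm}

\begin{thm}\label{tail}
Let Assumption~\ref{A3} hold, and fix $m\ge1$. If $\E B_i^\alpha<\infty$ for all $i$, then
\[
\P(S_m>t)=t^{-\alpha}\big(\Psi_m(t)+o(1)\big)\qquad\text{as }t\to\infty,
\]
where $\Psi_m$, given by \eqref{Psi} below, is positive and continuous and satisfies $\Psi_m(\theta t)=\Psi_m(t)$. Otherwise $t^\alpha\P(S_m>t)\to\infty$.
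\end{thm}

Under Assumption~\ref{A3}, therefore, $\E S_m^\alpha=\infty$ even for the first customer and even for bounded service times.

For the joint behavior of many customers, put
\[
\Lambda(s,T)=W\,G(s/W)\,H(T/W).
\]
By \eqref{scaling}, $\Lambda(s,T)$ lies between two deterministic positive multiples of $s^{1+\alpha}T^{-\alpha}$. It is unchanged when $W$ is multiplied by $\theta$, so $W$ may be replaced here by the random phase $\xi\in[1,\theta)$ of the fluid limit in \cite{LWCL}.

\begin{thm}\label{poisson}
Let Assumption~\ref{A3} hold. Let $s_r$ be finite stopping times and let $T_r$ be finite and $\F_{s_r}$-measurable, with $s_r\to\infty$ and $T_r/s_r\to\infty$ a.s. Write $Y_r=Y(s_r,T_r)$ and $\Lambda_r=\Lambda(s_r,T_r)$. Then, for each integer $k\ge0$,
\[
\P(Y_r=k\mid\F_{s_r})-e^{-\Lambda_r}\Lambda_r^k/k!\to0\quad\text{in probability.}
\]
If $\Lambda_r\to\infty$ in probability, then $Y_r/\Lambda_r\to1$ in probability.
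\end{thm}

The case $k=0$ shows that $D(s)/s^{1+1/\alpha}$ and $\omega(T)/T^{\alpha/(1+\alpha)}$ are asymptotically tight in $(0,\infty)$. Starting from the beginning of a cycle gives explicit limit laws.

\begin{thm}\label{singular}
Let Assumption~\ref{A3} hold, and let $n_r\to\infty$ and $k_r$ be integers with $\theta^{n_r}\zeta^{-k_r}\to c\in(0,\infty)$. Then, for all $x>0$,
\[
\P\Big(\frac{D(t^{(n_r)})}{\theta^{k_r}\,t^{(n_r)}}\le x\Big)\to\E\exp\big(-cG(1)\,W H(x)\big).
\]
The limit law is continuous and has the dimension $\delta$ of \eqref{delta}. It is absolutely continuous if \eqref{exception} holds, and singular otherwise. In particular, it is singular whenever some $\kappa_i\ge2$ or some $p_{ij}=0$.
\end{thm}

With $k_r=\lfloor n_r/\alpha\rfloor$, every sequence $n_r\to\infty$ has a subsequence to which the theorem applies. Condition \eqref{exception} forces $a_{11}/p_{11}=a_{22}/p_{22}$, so it fails for almost all parameters even under gated service. It does hold for two gated queues with $\lambda_i=1$, $\mu_i=2$, $p_{11}=p_{22}=1/16$ and $p_{12}=p_{21}=1/4$, where $(z_0,z_1,z_2)=(9,1,3)$.

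\section{Proof of Lemmas \ref{moment} and \ref{tiling}--\ref{path}}\label{prooflem}

\begin{proof}[Proof of Lemma \ref{moment}]
The number of customers who join the queues during one service is in $L^p$. A sum of $R$ i.i.d.\ terms independent of $R$ has $L^p$ norm at most $\|R\|_p$ times that of one term. Hence the output of a visit begun by one customer is in $L^p$ when $\kappa_i<\infty$.

For $\kappa_i=\infty$, let $R_l$ be the size of round $l$ of such a visit, and fix $a\in(a_{ii}^p,1)$. The law of large numbers in $L^p$ gives $\E R_{l+1}^p\le a\E R_l^p+C\E R_l$. Since $\E R_l=a_{ii}^{l-1}$, we get $\sum_l\|R_l\|_p<\infty$, and the output is again in $L^p$. Composing the visits shows that $\mathbf Z_{n_0+1}$ and the offspring vectors are in $L^p$.

Put $V_n=\mathbf Z_n\mathbf u/\theta^n$ and $\gamma=\max(1/p,1/2)<1$. Given $\mathbf Z_n$, the increment $V_{n+1}-V_n$ is $\theta^{-n-1}$ times a sum of independent centered terms, one for each member of $\mathbf Z_n$. By the Marcinkiewicz--Zygmund inequality,
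\[
\|V_{n+1}-V_n\|_p\le C\theta^{-n}\|(\theta^nV_n)^\gamma\|_p\le C\theta^{-(1-\gamma)n}(1+\|V_n\|_p).
\]
Thus $\sup_n\|V_n\|_p<\infty$, and Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tiling}]
The intervals $\psi_{i,l}[0,1]$, $l\le\kappa_i$, tile $[b_i,b_{i+1}]$ up to endpoints, and $\bar X_j$ increases strictly there if $j\ne i$. Also $\bar X_j(b_{j+1})=a_{jj}^{\kappa_j}x_j$ and $\bar X_j(\theta)=\theta v_j$. Therefore the step from $j$ to $j$ (if there is one), the steps from $i>j$, and the steps from $i<j$ tile, respectively,
\[
[0,\,a_{jj}^{\kappa_j}/\theta],\qquad[a_{jj}^{\kappa_j}/\theta,\,v_j/x_j],\qquad[v_j/x_j,\,1].
\]
That the slopes sum to $1$ for each $j$ means that the positive vector $(x_i)$ is a left eigenvector of $\mathbf K_A(1/\theta)$ with eigenvalue $1$.

A slope equals $1$ only if its step is the only one ending at $j$. There are $\sum_{i\ne j}\kappa_i+1_{\{\kappa_j<\infty\}}$ steps ending at $j$. So this requires $N=2$, $\kappa_j=\infty$, $\kappa_i=1$ and $e=(i,1,j)$, and this step cannot follow itself. The other slopes are smaller than $1$ and summable, hence bounded away from $1$.
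\end{proof}

\begin{proof}[Proof of Lemma \ref{dimension}]
The weights $w_e$ of the steps entering $j$ sum to $y_jh_j$, as do those of the steps leaving $j$. This gives the second equality in \eqref{delta}. It also shows that the backward walk, which is an irreducible Markov chain on the steps with $p_e>0$, has stationary law $\bar w_e=w_e/\sum_{e'}w_{e'}$. Put
\[
\eta_1=-\sum_e\bar w_e\log\pi_e,\qquad\eta_2=-\sum_e\bar w_e\log q_e .
\]
Both are finite, because $w_e$ decays geometrically in $l$ while the logarithms grow linearly. By Assumption~\ref{A3}, more than $N$ steps have $p_e>0$. Two of them end at the same queue, so $\eta_1>0$. Furthermore, $\eta_2-\eta_1$ is a positive combination of the relative entropies $\sum_{e\text{ ending at }j}\pi_e\log(\pi_e/q_e)$. By Lemma~\ref{tiling}, $\eta_2\ge\eta_1$, with equality if and only if $\pi_e=q_e$ for every step.

Fix $j$ and $\varepsilon\in(0,\eta_1)$. A backward word $e_1,\dots,e_k$ from $j$ has probability $\pi_{e_1}\cdots\pi_{e_k}$. Its interval $\phi_{e_1}\circ\dots\circ\phi_{e_k}[0,1]$ has length $q_{e_1}\cdots q_{e_k}$, and distinct words of length $k$ have intervals with disjoint interiors. Call the word typical if the logarithms of its probability and of the length of its interval are within $k\varepsilon$ of $-k\eta_1$ and $-k\eta_2$. By the ergodic theorem, a.s.\ all sufficiently long initial words of the walk are typical.

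There are at most $e^{k(\eta_1+\varepsilon)}$ typical words of length $k$. Hence the set of points covered by typical intervals for all large $k$, which carries $\nu_j$, has dimension at most $(\eta_1+\varepsilon)/(\eta_2-\varepsilon)$.

Conversely, restrict the law of the walk to the event that all initial words of length at least $k_0$ are typical. For $k\ge k_0$, an interval of length $e^{-k(\eta_2+\varepsilon)}$ meets at most three intervals of typical words of length $k$. Its restricted mass is therefore at most $3e^{-k(\eta_1-\varepsilon)}$. By the mass distribution principle, the restricted measure vanishes on sets of dimension below $(\eta_1-\varepsilon)/(\eta_2+\varepsilon)$. Letting $k_0\to\infty$ and $\varepsilon\to0$ shows that $\nu_j$ has dimension $\eta_1/\eta_2=\delta$. So does $\nu$, which is a countable sum of affine images of the $\nu_j$.

The equalities $\pi_e=q_e$ say that $a_e=(\zeta\theta)^{n_e}p_ez_j/z_i$ with $z_i=x_i/y_i$. If $\kappa_i\ge2$, comparing $(i,1,j)$ with $(i,2,j)$ for $j\ne i$ gives $a_{ii}=p_{ii}$, contrary to $\lambda_i>0$. Thus $\delta=1$ implies \eqref{exception}. Conversely, under \eqref{exception} the vector $(x_i/z_i)$ is a positive left eigenvector of $\mathbf K_P(z_0/\theta)$ with eigenvalue $1$. Then $z_0=\zeta\theta$ and $y_i$ is proportional to $x_i/z_i$, so $\pi_e=q_e$. In this case $\nu_j$ gives the interval of each word its length, so $\nu_j$ is Lebesgue measure.
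\end{proof}

\begin{proof}[Proof of Lemma \ref{route}]
Write $\mathbf K_P(z)=\mathbf K_0+z\mathbf K_1$. The matrix $\mathbf K_0$ is strictly upper triangular, and we put $\mathbf R=(\mathbf I-\mathbf K_0)^{-1}$. A customer in stage $(0,i,1)$ reaches $(n,j,1)$ with probability $((\mathbf R\mathbf K_1)^n\mathbf R)_{ij}$.

The nonzero columns of $\mathbf F=\zeta\mathbf R\mathbf K_1$ are indexed by the endpoints of the laps with $p_e>0$. By Assumption~\ref{A3}, the restriction of $\mathbf F$ to these indexes is primitive. The eigenvector equations give $\mathbf F\mathbf h=\mathbf h$. They also show that $\mathbf y'=\mathbf y(\mathbf I-\mathbf K_0)=\zeta\mathbf y\mathbf K_1$ satisfies $\mathbf y'\mathbf F=\mathbf y'$, and our normalization gives $\mathbf y'\mathbf h=1$. By the Perron--Frobenius theorem, $\mathbf F^n\mathbf R\to\mathbf h\mathbf y'\mathbf R=\mathbf h\mathbf y$. Conditioning on the next first-round stage, we obtain
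\begin{equation}\label{renewal}
\zeta^n\P_\sigma\big(\text{stage }(n,j,1)\text{ is reached}\big)\to g(\sigma)y_j .
\end{equation}

Fix $k$. Consider the event that $L=n$, that the last visit has $l$ services at $Q_i$, and that the last $k$ steps, read backward, are $e_1,\dots,e_k$. By \eqref{renewal}, $\zeta^n$ times its probability tends to
\[
g(\sigma)\,y_ip_{ii}^{l-1}p_{i0}\,\pi_{e_1}\cdots\pi_{e_k},
\]
and is bounded by a fixed multiple of this summable limit. By Lemma~\ref{tiling}, these data determine $U$ up to an error that vanishes uniformly as $k\to\infty$. This proves the weak convergence.

Since $\nu$ has no atoms, $\zeta^n\P_\sigma(L=n,U>x)\to g(\sigma)\nu((x,\infty))$ uniformly in $x$. Take $x=T\theta^{-n}$, multiply by $\zeta^{-n}$, and sum over the $n$ with $\theta^{n+1}>T$. This gives $\P_\sigma(\theta^LU>T)=g(\sigma)H(T)+o(T^{-\alpha})$, while $T^\alpha H(T)$ is bounded away from $0$. Uniformity follows from \eqref{scaling}, since up to a shift of the cycle number there are only finitely many laws of $(L,U)$.
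\end{proof}

\begin{proof}[Proof of Lemma \ref{path}]
(1) \emph{Laws of large numbers.} Mark each service with its duration and the numbers of customers who join the queues during it or at its end. The marks of the successive services at $Q_i$ are i.i.d. Let $\Sigma_n$ be the number of services up to the end of cycle $n$. By the strong law, uniformly over runs of $k$ consecutive services at $Q_i$ among them,
\begin{equation}\label{slln}
\begin{gathered}
\text{the total duration is }k/\mu_i+o(\Sigma_n),\\
\text{the number joining }Q_j\text{ is }ka_{ij}+o(\Sigma_n).
\end{gathered}
\end{equation}
There are only finitely many idle periods. If $k_i$ of the $\Sigma_n$ services take place at $Q_i$, then \eqref{work} and \eqref{slln} give
\[
t^{(n+1)}=\sum_ik_i/\mu_i+o(\Sigma_n),\qquad
\mathbf X(t^{(n+1)})\bar{\mathbf c}=(\rho-1)\sum_ik_i/\mu_i+o(\Sigma_n).
\]
By \eqref{limit}, $\Sigma_n=O(\theta^n)$ and $t^{(n)}\sim W\theta^n$. So the errors in \eqref{slln} are $o(\theta^n)$.

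(2) \emph{One visit.} Number the services of the visit to $Q_i$ in cycle $n$, and put $X=X_i(t_i^{(n)})$. Let $\Xi(k)$ be the number of customers who join $Q_i$ through the first $k$ services. A customer who returns to $Q_i$ after service $k$, in a round $l<\kappa_i$, receives service number $X+\Xi(k)$. Likewise, if that round ends after $k$ services, the next one ends after $X+\Xi(k)$ services.

Now $X+\Xi(k)=X+a_{ii}k+o(\theta^n)$ with $a_{ii}<1$, so the errors add up geometrically. Starting from $k=uX$, we reach after $l-1$ iterations the number
\begin{equation}\label{rank}
X(d_{i,l-1}+a_{ii}^{l-1}u)+o(\theta^n),\qquad\text{uniformly in }l\text{ and }u .
\end{equation}
Taking $u=1$ shows that the visit contains $Xd_{i,\kappa_i}+o(\theta^n)$ services, also when $\kappa_i=\infty$. Part (i) follows from \eqref{slln} by induction on $i$.

(3) \emph{One step.} Consider the customer of rank $uX$ at the start of the visit. By \eqref{slln} and \eqref{rank}, its $l$th service in the visit ends at time $W\theta^n\psi_{i,l}(u)+o(\theta^n)$. If it then moves to $Q_j$, $j\ne i$, its rank there is $W\theta^n\bar X_j(\psi_{i,l}(u))+o(\theta^n)$. If $l=\kappa_i$ and it returns to $Q_i$, its rank at the end of the visit is $X+\Xi(k)$ minus the number of services in the visit, which is $Xa_{ii}^{\kappa_i}u+o(\theta^n)$.

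The next visit to $Q_j$ starts with $W\theta^{n+n_e}x_j+o(\theta^n)$ customers there. In both cases the new relative position is therefore $\phi_e(u)+o(1)$, uniformly in the customer and the step. All slopes are at most $1$, so $k$ steps produce an error $o(1)$ for fixed $k$. By Lemma~\ref{tiling}, we can choose $k$ so large that the initial position affects the result by less than $\varepsilon/2$. This proves (ii).

(4) \emph{Total weight.} Divide each cycle into blocks, where a block is a round if $\kappa_i<\infty$ and a whole visit if $\kappa_i=\infty$. The number of blocks per cycle is fixed. Within a block, $g(\sigma)$ and $g(\sigma\oplus j)$ are constant and of order $\zeta^n$. By \eqref{slln}, over a time $\tau$ within a block at $Q_i$, the total weight $\Gamma$ changes by
\[
\mu_i\tau\Big(\sum_ja_{ij}g(\sigma\oplus j)-g(\sigma)\Big)+o(\theta^n\zeta^n).
\]
By \eqref{harmonic}, the main term equals $\tau\sum_j\lambda_jg(\sigma\oplus j)$. By (2), the endpoints of the blocks are $W$ times their fluid values, up to $o(\theta^n)$. Summing over blocks and cycles gives $\Gamma(t)=WG(t/W)+o(\theta^n\zeta^n)$ for $t$ in cycle $n$. With \eqref{scaling}, this proves (iii).
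\end{proof}

\section{Proof of Theorems \ref{growth}--\ref{singular}}\label{proofthm}

\begin{proof}[Proof of Theorem \ref{growth}]
The matrices $\mathbf R$ and $\mathbf K_1$ are defined without Assumption~\ref{A3}. We have $\sum_k(z\mathbf R\mathbf K_1)^k\mathbf R=\sum_k\mathbf K_P(z)^k$, and for $z>0$ this is finite exactly when $z<\zeta$. Hence $\spr(\mathbf R\mathbf K_1)=1/\zeta$. The number $f_k=\max_i\P_{(0,i,1)}(L\ge k)$ is the largest row sum of $(\mathbf R\mathbf K_1)^k$.

If $\zeta=\infty$, then $f_N=0$. Thus $D(t^{(n)})\le t^{(n+N)}$, and the claim follows from $t^{(n)}\sim W\theta^n$ and the monotonicity of $D$.

Otherwise $f_k=\theta^{-\alpha k+o(k)}$. Fix $\varepsilon\in(0,1/\alpha)$ and put $k^\pm=\lfloor(1/\alpha\pm\varepsilon)n\rfloor$. The probability that at most $n\theta^n$ customers are present at $t^{(n)}$ and one of them reaches cycle $n+k^+$ is at most $n\theta^nf_{k^+}$. Let $i$ attain the maximum in $f_{k^-}$. The probability that $X_i(t_i^{(n)})\ge\theta^n/n$ and none of these customers reaches cycle $n+k^-$ is at most $\exp(-\theta^nf_{k^-}/n)$. Both bounds are summable in $n$. By the Borel--Cantelli lemma and Lemma~\ref{path}(i), a.s.\ for all large $n$,
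\[
D(t^{(n)})\le t^{(n+k^+)}\qquad\text{and}\qquad D(t^{(n+1)})\ge t^{(n+k^-)} .
\]
Monotonicity gives the limit for $D$, and inversion gives the limit for $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}]
Tag the $m$th customer. In this proof, time is counted from its arrival, and the cycle in which it arrives has number $0$. Let $\sigma_0,\sigma_1,\dots$ be the stages of its services, $\tau_0,\tau_1,\dots$ their completion times, and $g_k=g(\sigma_k)$. The weight $g_0$ takes finitely many values, all positive.

Let $\hP$ be the law under which the tagged customer moves from a stage $\sigma$ at $Q_i$ to $Q_j$ with probability $p_{ij}g(\sigma\oplus j)/g(\sigma)$, all other rules being unchanged. By \eqref{harmonic}, it never leaves. Suppose that $\Phi\ge0$ is determined by the history up to $\tau_k$, excluding the routing decision at $\tau_k$. The likelihood ratios telescope, so
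\begin{equation}\label{change}
\E[\Phi;\ \text{the tagged customer has more than $k$ services}]=\hE[\Phi\,g_0/g_k].
\end{equation}

(1) \emph{The fluid limit under $\hP$.} Let $J_n$ be the number of tagged services in cycle $n$. A visit contributes at most $\kappa_i$ of them. If $\kappa_i=\infty$, it contributes at most a geometric number, since the return probability is still $p_{ii}$. Hence the $J_n$ have uniformly exponential tails, and $J_n\le n$ eventually, a.s.

Call a customer a founder of cycle $n$ if it arrives from outside during a tagged service in that cycle. If a service is in progress when the tagged customer arrives, the untagged customers present when it ends also count as founders of cycle $0$. These number at most $m-1$ plus the arrivals during the rest of that service, whose length is at most the total service requirement of the first $m-1$ customers. So the numbers $I_n$ of founders satisfy $\sup_n\hE I_n^p<\infty$ whenever $p\ge1$ and all $\E B_i^p$ are finite.

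Given the founders and their stages, their families are independent. At the times $t^{(n)}$, $n\ge1$, they make up the untagged population. The contribution to $\mathbf X(t^{(n)})\mathbf u/\theta^n$ of the founders of cycles $k,k+1,\dots$ is a nonnegative submartingale with mean at most $C\theta^{-k}$. By Doob's inequality, its supremum decreases to $0$ a.s.\ as $k\to\infty$. Applying Proposition~\ref{ks} to the other families shows that \eqref{limit} holds $\hP$-a.s., with
\begin{equation}\label{series}
W=\sum_{n\ge0}\theta^{-n}\sum_{k=1}^{I_n}V_{n,k}.
\end{equation}
Here the $V_{n,k}$ are conditionally independent, and each has the law of $V_\sigma$ for a stage $\sigma$ in cycle $0$ or $1$. Thus $\hE W<\infty$. There are infinitely many founders, so $W>0$ a.s.

Up to cycle $n$, only $O(n^2)$ routing decisions have a changed law. Every customer present at $t^{(n)}$ is served in cycle $n$, so $n^2=o(\Sigma_n)$ and \eqref{slln} still holds. The proof of Lemma~\ref{path}(i) and (ii) used only \eqref{limit} and \eqref{slln}. These two statements therefore hold under $\hP$.

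(2) \emph{Moments.} Put $W^*=\sup_{n\ge1}t^{(n)}/\theta^n$. We claim that
\begin{equation}\label{equiv}
\max_i\E B_i^\alpha<\infty\iff\hE W^\alpha<\infty\iff\hE (W^*)^\alpha<\infty .
\end{equation}
The first condition implies the second. For $\alpha\le1$ this follows from $\hE W<\infty$, and for $\alpha>1$ from \eqref{series}, Lemma~\ref{moment} and Minkowski's inequality.

Let $\Delta$ be the supremum, over $n\ge0$ and $i$, of $\theta^{-n}$ times the duration after time $0$ of the visit to $Q_i$ in cycle $n$. Then $W\le W^*\le N\Delta/(\theta-1)$. On $\{\Delta>x\}$, take the first visit whose duration exceeds $x\theta^n$. External arrivals at another queue $Q_j$ do not affect this visit. Given its duration, their number is therefore Poisson with mean at least $\lambda_jx\theta^n$. Their families contribute i.i.d.\ amounts to $W$, distributed as $\theta^{-n}V_\sigma$ with $\sigma=(0,j,1)$ or $(1,j,1)$. By the weak law of large numbers, there is $c_0>0$ such that, for all large $x$ and all $n$, the total exceeds $c_0x$ with probability at least $1/2$. Hence
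\[
\hP(\Delta>x)\le2\,\hP(W>c_0x)\qquad\text{for large }x.
\]
So the second condition in \eqref{equiv} gives $\hE\Delta^\alpha<\infty$, and thus the third. It also gives the first, because some fixed visit to $Q_i$ is nonempty with positive probability and then contains a fresh copy of $B_i$. Since $W\le W^*$, the claim follows.

(3) \emph{Departure in a given cycle.} We show that, for bounded Lipschitz $f$,
\begin{equation}\label{local}
\zeta^n\E[f(S_m/\theta^n);L=n]\to\hE\Big[g_0\int f(Wx)\,\nu(dx)\Big].
\end{equation}
Fix $r\ge1$ and put $W_r=t^{(r)}/\theta^r$. On $\{L\ge r\}$, let $U$ be the nominal phase computed from the tagged customer's stage $\sigma$ at time $t^{(r)}$. By the Markov property, Lemma~\ref{route} and \eqref{change},
\begin{align*}
\lim_n\zeta^n\E[f(W_rU);L=n]&=\E\Big[g(\sigma)\int f(W_rx)\,\nu(dx);\,L\ge r\Big]\\
&=\hE\Big[g_0\int f(W_rx)\,\nu(dx)\Big].
\end{align*}
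Let $U_k$ be the value that $U$ would take if the customer left at $\tau_k$. Let $\epsilon_{n,r}$ be the maximum of $|\tau_k/\theta^n-W_rU_k|$ over the tagged services in cycle $n$. Summing \eqref{change} over the possible last services gives
\[
\zeta^n\E\big[|f(S_m/\theta^n)-f(W_rU)|;L=n\big]\le C\,\hE[J_n\min(1,\epsilon_{n,r})].
\]
By Lemma~\ref{path}(ii), $\limsup_n\epsilon_{n,r}\le\theta|W-W_r|$ holds $\hP$-a.s. By the Cauchy--Schwarz inequality and Fatou's lemma, the upper limit of the right side is at most $C(\hE\min(1,|W-W_r|)^2)^{1/2}$. Letting $r\to\infty$ proves \eqref{local}.

(4) \emph{Summation over cycles.} Write $t=\theta^kx$ with $x\in[1,\theta]$. The limit measure in \eqref{local} has no atoms, because $\nu$ has none. So for each $j\in\Z$, uniformly in $x$ as $k\to\infty$,
\[
\zeta^k\P(S_m>t,\,L=k+j)\to\zeta^{-j}\,\hE\big[g_0\,\nu\big((x\theta^{-j}/W,\infty)\big)\big].
\]
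These limits sum over $j$ to $\hE[g_0H(x/W)]$, which is comparable to $\hE W^\alpha$. If some $\E B_i^\alpha$ is infinite, then \eqref{equiv}, Fatou's lemma at $x=\theta$ and monotonicity give $t^\alpha\P(S_m>t)\to\infty$.

Suppose instead that the conditions in \eqref{equiv} hold. The terms with $j>j_0$ contribute at most $C\zeta^{-j_0}$, by \eqref{local} with $f=1$. On $\{S_m>t,\,L<k-j_0\}$, the tagged customer's stage at time $t$ belongs to a cycle $n<k-j_0$. Under $\hP$, this implies $t\le t^{(n+1)}\le W^*\theta^{n+1}$. Hence $W^*\ge\theta^{j_0}$ and $\zeta^{-n}\le(\theta W^*/t)^\alpha$. Summing \eqref{change} over the number of tagged services completed by time $t$ gives
\[
\P(S_m>t,\,L<k-j_0)\le Ct^{-\alpha}\,\hE\big[(W^*)^\alpha;\,W^*\ge\theta^{j_0}\big].
\]
Letting $j_0\to\infty$ proves the expansion, with
\begin{equation}\label{Psi}
\Psi_m(t)=t^\alpha\,\hE[g_0H(t/W)].
\end{equation}
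This function is positive. It is periodic by \eqref{scaling} and continuous by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poisson}]
Let $n$ be the last cycle begun by time $s_r$, and put $W'=t^{(n)}/\theta^n$. Then $W'$ is $\F_{s_r}$-measurable and tends to $W$ a.s. Give each customer present at $s_r$ the pair $(L,U)$ computed from its current stage, which lies in cycle $n$ or $n+1$. For $\varepsilon\in(0,1)$, let $Y_r^\pm$ count those with $W'\theta^LU>(1\mp\varepsilon)T_r$.

Since $T_r/s_r\to\infty$, we have $L-n\to\infty$ uniformly over the customers counted by $Y_r$ or $Y_r^-$. Each of them makes at least $L-n-2$ steps after its first visit. By Lemma~\ref{path}(ii), their departure times are $(1+o(1))W'\theta^LU$, uniformly. Hence, a.s.\ for all large $r$,
\begin{equation}\label{sandwich}
Y_r^-\le Y_r\le Y_r^+ .
\end{equation}
In particular, the conditional probability that \eqref{sandwich} fails tends to $0$ in $L^1$.

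Given $\F_{s_r}$, each of $Y_r^\pm$ is a sum of independent indicators. By Lemma~\ref{route}, their success probabilities are uniformly $O((s_r/T_r)^\alpha)$, and they add up to
\[
\Lambda_r^\pm=(1+o(1))\,\Gamma(s_r)\,H\big((1\mp\varepsilon)T_r/W'\big).
\]
By \eqref{scaling}, $\log H$ is a uniformly continuous function of $\log x$. Together with Lemma~\ref{path}(iii), this bounds $\limsup_r|\Lambda_r^\pm/\Lambda_r-1|$ a.s.\ by a constant that tends to $0$ with $\varepsilon$.

The total variation distance between a sum of independent indicators and the Poisson law with the same mean is at most the largest success probability \cite{BH}. Also, the Poisson distribution function at $k$ is uniformly continuous in the logarithm of the mean. Apply these two facts to $\P(Y_r^\pm\le k\mid\F_{s_r})$, use \eqref{sandwich}, and let $\varepsilon\to0$. This proves the first assertion. The second follows from \eqref{sandwich} and Chebyshev's inequality, since the conditional variance of $Y_r^\pm$ is at most $\Lambda_r^\pm$.
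\end{proof}

\begin{proof}[Proof of Theorem \ref{singular}]
Take $s_r=t^{(n_r)}$ and $T_r=x\theta^{k_r}s_r$, and note that $k_r\to\infty$. Since $s_r\sim W\theta^{n_r}$, continuity and \eqref{scaling} give
\[
\Lambda_r\sim W\theta^{n_r}\zeta^{-k_r}G(1)H(x)\to cG(1)WH(x)\quad\text{a.s.}
\]
Theorem~\ref{poisson} with $k=0$ and bounded convergence give the limit.

The map $z\mapsto\E e^{-cG(1)Wz}$ is a smooth bijection from $(0,\infty)$ onto $(0,1)$ with negative derivative. The limit is therefore a continuous probability law on $(0,\infty)$ with the same null sets as $-dH$. The measure $-dH$ is a countable sum of positive multiples of dilations of $\nu$. The remaining assertions follow from Lemma~\ref{dimension}, because a set of dimension below $1$ has Lebesgue measure zero.
\end{proof}

\section{Numerical example and choice of gating indexes}\label{numerical}
\subsection{Numerical example}
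The example of \cite{LWCL} has exponential service times, $\lambda_1=\lambda_2=\lambda_3=1$, $(\mu_1,\mu_2,\mu_3)=(8,5,2)$ and
\[
\mathbf P=\begin{pmatrix}0.1&0.25&0.2\\0.2&0.1&0.2\\0.2&0.1&0.25\end{pmatrix}.
\]
Assumptions \ref{A1}--\ref{A3} hold. Under exhaustive service, $\zeta$ and $1/\theta$ are the positive roots of
\[
0.004z^2+0.1015z=0.6075\qquad\text{and}\qquad0.078z^2+0.48775z=0.135625,
\]
respectively. Table~\ref{tab} evaluates \eqref{alpha} and \eqref{delta} for the three gating vectors discussed in \cite{LWCL}.

\begin{table}[htbp]
\centering
\caption{Exponents of the three-queue network (rounded).}\label{tab}
\begin{tabular}{lccccc}
\toprule
$(\kappa_1,\kappa_2,\kappa_3)$&$\theta$&$\zeta$&$\alpha$&$1+1/\alpha$&$\delta$\\
\midrule
$(\infty,\infty,\infty)$&3.7497&5&1.22&1.82&0.70\\
$(\infty,\infty,1)$&1.8215&2.7645&1.70&1.59&0.85\\
$(1,1,1)$&1.6394&2.5064&1.86&1.54&0.94\\
\bottomrule
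\end{tabular}
\end{table}

In all three cases, every customer's sojourn time has finite mean and infinite variance. If the arrival rates are raised to $1.1$, then $\alpha\approx0.96$ under exhaustive service and $\alpha\approx1.57$ under gated service. The gating indexes then decide whether the mean sojourn time is finite.

\subsection{Choice of gating indexes}
The vector $(\infty,\infty,1)$ is reported in \cite{LWCL} to minimize the average growth rate of the population. Table~\ref{tab} shows that it does not maximize $\alpha$. For that objective, a queue without direct feedback should be gated.

\begin{pro}
If $\zeta<\infty$ and $p_{ii}=0$, then $\alpha$ is strictly decreasing in $\kappa_i$.
\end{pro}
\begin{proof}
The matrix $\mathbf K_P$, and hence $\zeta$, does not depend on $\kappa_i$. By Lemma~\ref{tiling}, $\mathbf K_A(1/\theta)\mathbf h'=\mathbf h'$ for some $\mathbf h'>0$. Row $i$ of this equation reads
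\[
h_i'=(1-a_{ii}^{\kappa_i})\,\chi+a_{ii}^{\kappa_i}\,h_i'/\theta,\qquad
\chi=\frac1{1-a_{ii}}\sum_{j\ne i}a_{ij}\theta^{-1_{\{j<i\}}}h_j' .
\]
Thus $\chi>h_i'>h_i'/\theta$. Raising $\kappa_i$, with $\theta$ and $\mathbf h'$ held fixed, strictly increases the right side and leaves the other rows unchanged. By irreducibility, the spectral radius then exceeds $1$. The new value of $\theta$ is therefore strictly larger.
\end{proof}

\section{Conclusions and further research}\label{conclusion}
Closed routes make the clearing time of an overloaded polling network superlinear. Under Assumption~\ref{A3}, they also give sojourn times a power tail even when service times are bounded, and they produce singular limit laws outside the family \eqref{exception}. The exponents $\alpha$ and $\delta$ depend only on the rates, the routing matrix and the gating indexes.

Several questions remain open. The function $x^\alpha H(x)$ is never constant, since $H$ is either singular or piecewise linear. We have not shown that its average $\Psi_m$ in \eqref{Psi} is nonconstant. Without Assumption~\ref{A3}, our only limit theorem is Theorem~\ref{growth}. It would also be natural to add switch-over times, and to find the gating indexes that maximize $\alpha$ when $p_{ii}>0$.

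\begin{thebibliography}{99}
\bibitem{BH} A.D. Barbour, P. Hall, On the rate of Poisson convergence, Math. Proc. Cambridge Philos. Soc. 95 (1984) 473--480.
\bibitem{Bil} P. Billingsley, Ergodic Theory and Information, Wiley, 1965.
\bibitem{BMW13} M.A.A. Boon, R.D. van der Mei, E.M.M. Winands, Waiting times in queueing networks with a single shared server, Queueing Syst. 74 (2013) 403--429.
\bibitem{BMW17} M.A.A. Boon, R.D. van der Mei, E.M.M. Winands, Heavy traffic analysis of roving server networks, arXiv:1611.02608.
\bibitem{FM} S. Foss, M. Miyazawa, Customer sojourn time in $GI/GI/1$ feedback queue in the presence of heavy tails, J. Stat. Phys. 173 (2018); arXiv:1710.10503.
\bibitem{JR} A. Jean-Marie, P. Robert, On the transient behavior of the processor sharing queue, Queueing Syst. 17 (1994) 129--136.
\bibitem{KS} H. Kesten, B.P. Stigum, A limit theorem for multidimensional Galton--Watson processes, Ann. Math. Statist. 37 (1966) 1211--1223.
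\bibitem{LWCL} Z. Liu, Y. Wang, Y. Chu, Y. Li, Asymptotic properties of a branching-type overloaded polling network, arXiv:1701.04184.
\bibitem{LPP} R. Lyons, R. Pemantle, Y. Peres, Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes, Ann. Probab. 23 (1995) 1125--1138.
\bibitem{MW} R.D. Mauldin, S.C. Williams, Hausdorff dimension in graph directed constructions, Trans. Amer. Math. Soc. 309 (1988) 811--829.
\bibitem{RH} W.J. Reed, B.D. Hughes, From gene families and genera to incomes and internet file sizes: why power laws are so common in nature, Phys. Rev. E 66 (2002) 067103.
\bibitem{RFZ} M. Remerova, S. Foss, B. Zwart, Random fluid limit of an overloaded polling model, Adv. Appl. Probab. 46 (2014) 76--101; arXiv:1301.4362.
\bibitem{Res} J.A.C. Resing, Polling systems and multitype branching processes, Queueing Syst. 13 (1993) 409--426.
\bibitem{SLF} M. Sidi, H. Levy, S.W. Fuhrmann, A queueing network with a single cyclically roving server, Queueing Syst. 11 (1992) 121--144.
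\bibitem{Tak} L. Tak\'acs, A single-server queue with feedback, Bell System Tech. J. 42 (1963) 505--519.
\end{thebibliography}
\end{document}
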